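# Invertibility from the Last Token in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder-only Transformer summarizes its prompt in one vector, the hidden state of the last token. This vector is known to determine the prompt for almost all weights. The known efficient recovery algorithm, however, needs the hidden states of all tokens, and efficient recovery from the last one alone was left open. We solve this problem for Transformers at Gaussian initialization with two or more blocks. At polynomial width, one explicit linear map followed by an argmax recovers every prompt exactly, even from a perturbed state. For prompts from a mixing source, width nearly linear in the prompt length suffices, and this is optimal up to logarithmic factors for decoders of this form. The dependence on depth is polynomial. Our proofs build on Panigrahi and Goyal's inversion of random RNNs. We also show that some hypothesis on the weights is necessary if injective one-way functions exist.

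## 1 Introduction

Decoder-only Transformers [1] underlie most current language models. Given a prompt $s_1,\dots,s_T$, such a model computes a hidden state in $\mathbb R^d$ at each position. The state at position $T$ has a special role: it determines the next-token distribution, and it is often stored as an embedding of the whole text. Experiments show that much of a text can be reconstructed from its embedding [2, 3] or from the next-token distribution [4]. These methods use trained inverters and come without guarantees.

More is known for other architectures. For feedforward networks with random weights there are conditions for injectivity [5, 6] and efficient inversion algorithms [7, 8, 9]. Suitably initialized LSTMs preserve bags of $n$-grams [10]. Panigrahi and Goyal [11], on the way to a learning theorem, proved that the final hidden state of a wide random RNN encodes its whole input sequence *linearly*. They undo one cell at a time with its transposed weights, and they control the accumulated error by comparison with a fixed base sequence. For Transformers, the quantitative results point the other way: a single token has little influence on the last state [12, 13].

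Nikolaou et al. [14] proved that, for analytic activations and almost all weights, distinct prompts have distinct last-token states (see also [15]). Their argument gives no lower bound on the distance between these states. They also gave an exact recovery algorithm, SipIt, which reads the state at position $t$ to find the $t$-th token. It therefore needs $T$ vectors, although their theorem says that one is enough. They left open whether that one vector can be inverted efficiently. To our knowledge, the only method with a guarantee has been a search over all prompts. Informally, we prove the following.

> The prompt of a randomly initialized Transformer can be recovered exactly, in polynomial time, from the hidden state of its last token. At fixed depth and up to logarithmic factors, width $T$ suffices for a prompt from a mixing source, $T^2$ for any given prompt, and $T^3$ for all prompts at once.

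The model has softmax attention at the usual scale, normalization and residual connections, and the prompt is not preprocessed. We also show that injectivity alone does not make efficient recovery possible, under a standard cryptographic assumption.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\hat x=x/\|x\|$. The coordinatewise product is $x\odot y$, and $[x_1,\dots,x_H]$ denotes concatenation. For a random vector $X$, we put $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$.

The activation $\sigma$ is 2-Lipschitz, has $\sigma(0)=0$, and satisfies
$$\mu:=\mathbb E_{G\sim N(0,1)}\big[\sigma(G)(G^2-1)\big]>0 .$$
ReLU, GELU and SiLU qualify, since their even parts increase with $|x|$. The letters $C,c$ denote positive constants that depend only on $\sigma$ and may change from line to line.

## 3 Problem Formulation

A *prompt* is a sequence $s\in[n]^T$, where the vocabulary size $n$ and the length $T$ are at least 2. The decoder knows the weights and $T$, and receives one vector in $\mathbb R^d$.

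### 3.1 Transformers

**Definition 3.1 (Transformer).** The network has $L\ge2$ blocks, $H$ heads of dimension $d_h\ge64$, width $d=Hd_h$, and MLP width $m\ge d$. Its hidden states are
$$x_t^0=e_{s_t}+p_t,\qquad x_t^\ell=x_t^{\ell-1}+O^\ell f_t^\ell\quad(\ell=1,\dots,2L),$$
where $e_v,p_t\in\mathbb R^d$ are the token and position embeddings. Odd $\ell$ are attention sublayers:
$$(\alpha^{\ell,h}_{tj})_{j\le t}=\operatorname{softmax}\Big(\big\langle Q_h^\ell\hat x_t^{\ell-1},K_h^\ell\hat x_j^{\ell-1}\big\rangle/\sqrt{d_h}\Big)_{j\le t},$$
$$a_t^{\ell,h}=\sum_{j\le t}\alpha_{tj}^{\ell,h}\,\hat x_j^{\ell-1},\qquad f_t^\ell=[V_1^\ell a_t^{\ell,1},\dots,V_H^\ell a_t^{\ell,H}].$$
Here $Q_h^\ell,K_h^\ell,V_h^\ell\in\mathbb R^{d_h\times d}$, and $V^\ell\in\mathbb R^{d\times d}$ denotes the $V_h^\ell$ stacked. Even $\ell$ are MLP sublayers:
$$f_t^\ell=m^{-1/2}\sigma(U^\ell\hat x_t^{\ell-1}),\qquad U^\ell\in\mathbb R^{m\times d}.$$
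The *last-token state* is $z(s)=x_T^{2L}$. At *random initialization* all entries are independent. Those of $Q,K,U$ are $N(0,1)$, and those of $e,p,V,O$ are $N(0,1/d)$.

Superscripts on matrices always index sublayers. Multiplying all states by $\sqrt d$ gives the usual pre-norm Transformer with RMS normalization and weight variance $1/\text{fan-in}$.

### 3.2 Prompt Sources

We measure dependence between tokens by Marton couplings, as in [16].

**Definition 3.2 (Mixing source).** Let $\mathcal D$ be a distribution on prompts whose last token is constant, such as an end-of-sequence marker. For $\tau\ge1$, we call $\mathcal D$ *$\tau$-mixing* if some $\Gamma\in[0,1]^{T\times T}$ of operator norm at most $\tau$ has the following property. Take any two prefixes of length $k$ that have positive probability and agree in their first $k-1$ tokens. Then the two conditional laws of the prompt have a coupling $(X,Y)$ with $\Pr[X_i\ne Y_i]\le\Gamma_{ki}$ for all $i$.

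Independent tokens with arbitrary marginals have $\tau=1$. A Markov chain that contracts total variation by a factor $\vartheta<1$ has $\tau=1/(1-\vartheta)$.

### 3.3 The Decoding Algorithm

For a token $v$ and a position $j$, define
$$w_{vj}=m^{-1/2}\big((U^2e_v)\odot(U^2p_j)-\langle e_v,p_j\rangle\mathbf 1\big),\qquad u_{vj}=O^3V^3O^2w_{vj}. \tag{1}$$
We use two decoders on an observed vector $\tilde z$.

- The *plain decoder* outputs $\arg\max_v\langle u_{vj},\tilde z\rangle$ at position $j$.
- The *decoder with base prompt $b$* outputs a token $v\ne b_j$ with $\langle u_{vj},\tilde z-z(b)\rangle>\theta$, taking the highest score if there are several. If there is none, it outputs $b_j$. Here $\theta=c_0/T$, with $c_0$ the constant of Lemma D.1.

Both take $O((n+T)md+nTm)$ arithmetic operations. The second also needs one forward pass on $b$.

### 3.4 Transformers are invertible from the last token

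In both theorems the network is at random initialization and $\delta\in(0,1/2)$.

**Theorem 3.3 (Arbitrary prompts).** Fix a nonempty set $\mathcal S\subseteq[n]^T$ and let $\rho=\log(|\mathcal S|nT/\delta)$. Suppose that
$$H\ge C\rho,\qquad d\ge C(L^2T^2\rho+\rho^2).$$
Then with probability at least $1-\delta$, for every $s\in\mathcal S$ and every $\tilde z$ with $\|\tilde z-z(s)\|\le c/T$, the plain decoder outputs $s$.

**Theorem 3.4 (Nearly linear width).** Let $s$ and $b$ be independent samples from a $\tau$-mixing source, independent of the weights, and let $\rho=\log(nT/\delta)$. Suppose that
$$H\ge C\rho,\qquad d\ge L^C\tau^2\,T\rho^3/\delta .$$
Then with probability at least $1-\delta$, for every $\tilde z$ with $\|\tilde z-z(s)\|\le c/T$, the decoder with base prompt $b$ outputs $s$.

Take $\mathcal S=[n]^T$ in Theorem 3.3, with $\delta$ and $d_h$ fixed. Then width $O(L^2T^3\log^2n)$ lets one decoder invert all $n^T$ prompts, and their states are at least $c/T$ apart. The plain decoder is scale invariant, so it also works after a final normalization.

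## 4 Proof Sketch

We describe the main ideas here and give complete proofs in the appendix. The argument has four steps.

1. *The first MLP binds each token to its position.* The state $x_j^2$ has a component of constant size along $O^2w_{vj}$ exactly when $s_j=v$.
2. *The second attention sublayer moves these components to the last position.* Each arrives with weight at least $c/T$, and the transposes of $O^3$ and $V^3$ recover it.
3. *Everything else is noise.* All other contributions to a score have size about $L/\sqrt d$. This gives Theorem 3.3.
4. *Typical prompts have nearly the same noise.* Subtracting a base prompt reduces the noise by a factor of about $\sqrt T$. This gives Theorem 3.4.

### 4.1 Binding tokens to positions

The inversion in [11] rests on the identity $\mathbb E[g\,\mathrm{ReLU}(\langle g,y\rangle)]=y/2$ for a standard Gaussian vector $g$. In an RNN, tokens from different times pass through different numbers of cells, so repeated use of this identity separates them. In a Transformer, all positions pass through the same matrices. The identity then yields a weighted sum of the vectors $e_{s_j}+p_j$, which does not directly say which token goes with which position.

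We use the identity of the next order. For a unit vector $y$,
$$\mathbb E\Big[\sigma(\langle g,y\rangle)\big(\langle g,e\rangle\langle g,p\rangle-\langle e,p\rangle\big)\Big]=\mu\,\langle e,y\rangle\langle p,y\rangle. \tag{2}$$
The right side is large only if $y$ contains both $e$ and $p$. Thus a random MLP performs the kind of binding that holographic representations [17] build in by design. Steps 1–3 give
$$\langle u_{vj},z(s)\rangle=\beta_j(s)\,\mathbb I[s_j=v]+R_{vj}(s), \tag{3}$$
where, with high probability, $\beta_j\ge2\theta$ and $R_{vj}$ has size about $L/\sqrt d$.

### 4.2 Subtracting a base prompt

In [11] the tokens are scaled down so that every input is close to the base sequence. We cannot rescale tokens, but attention averages them, with a similar effect. We show that changing the token at position $k<T$ moves $z$ by at most $L^Ck^{-1/4}T^{-3/4}$ in root mean square. The dependence on $L$ is polynomial because the increments of different sublayers are uncorrelated, and because the norm of the state grows like $\sqrt\ell$, as observed in [18].

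The main estimate, Lemma D.2, says that the same change moves the remainder $R$ by a further factor of about $\sqrt d$ less. The squares of these influences sum to about $L^C/(Td)$. Hence $R(s)-R(b)$ has size about $L^C/\sqrt{Td}$, which is below the signal $1/T$ once $d$ is nearly linear in $T$.

## 5 On the hypotheses

The linear dependence on $T$ in Theorem 3.4 cannot be improved for decoders like ours. Both have the form $\arg\max_vA_{vj}(z)$ with $A_{vj}$ affine. For the second, take $A_{b_jj}\equiv\theta$.

**Proposition 5.1.** Fix any weights, and let $s_1,\dots,s_{T-1}$ be independent and uniform. Suppose a decoder recovers $s$ from $z(s)$ with probability at least $1/2$. If it has the above form, with a fixed rule for ties, then $d>T/20$. If it is arbitrary but reads only $B$ bits per coordinate, then $dB\ge(T-1)\log_2n-1$.

*Proof.* The decoder must have at least $n^{T-1}/2$ possible outputs, which proves the second claim. In the first case, the output is determined by the signs of $N=T\binom n2$ affine functions on $\mathbb R^d$. These have at most $\sum_{i\le d}2^i\binom Ni$ sign patterns. If $d\le T/20$, then $T\ge20$ and this sum is at most
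$$(eTn^2/d)^d\le(20en^2)^{T/20}\le n^{0.4T}<n^{T-1}/2.\qquad\square$$

Some hypothesis on the weights is also needed. This follows from a routine simulation of circuits.

**Proposition 5.2.** Let $F:\{\pm1\}^{T-1}\to\{\pm1\}^k$ be computed by a circuit with $N$ NAND gates and distinct output gates. There is an explicit ReLU Transformer of width $O(T+N)$ with $O(N)$ blocks such that $z(s,1)=(F(s),0,\dots,0)$ for all $s$.

*Proof.* The norm of each state that we use will not depend on $s$. So normalization can be undone by scaling the weights.

Store the token in a coordinate $y_0$, and let $p_t$ set a coordinate $y_t$ to 1. Put $O^1=0$. For each $t$, the first MLP writes
$$\sigma(y_0+y_t)-\sigma(y_0)-\sigma(y_t-y_0)+\sigma(-y_0)$$
into a new coordinate. This equals the token at position $t$ and is zero at other positions. With zero logits, sublayer 3 copies these $T$ values into new coordinates at the last position.

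Switch off all later attention. Each subsequent MLP writes one gate value $y_T-2\sigma(y+y'-y_T)$ into a new coordinate, where $y,y'$ are the inputs of the gate. The last MLP erases all coordinates except the outputs, using $-y=\sigma(-y)-\sigma(y)$. Throughout, the states used have entries in $\{0,\pm1\}$ and supports independent of $s$, so their norms are constant. $\square$

If $F$ is an injective one-way function, this network separates its prompts by distance at least 2, yet no polynomial-time algorithm inverts it.

## 6 Limitations and Conclusions

We showed that the last-token state of a random Transformer can be inverted exactly and efficiently, and that nearly linear width suffices for mixing sources. As for RNNs, transposed weights read out the input and a base sequence controls the error.

Three limitations remain. (1) Our guarantees hold at initialization. Proposition 5.2 rules out a guarantee for all injective networks, but it says nothing about the weights that training finds. (2) For an arbitrary given prompt we need width about $T^2$, and we do not know whether a nonlinear decoder can reach $T$. (3) We use additive position embeddings and at least logarithmically many heads, and our constants are large. Rotary embeddings would need a different binding step.

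# Appendix

Section A fixes notation and collects standard inequalities. Section B bounds the norms of the states and their sensitivity to one token. Section C inverts the first block. Section D treats the whole network and proves both theorems.

## A Further Preliminaries

### A.1 Notation

Let $q\ge4$ satisfy $e^q\ge nT^2$ and $d\ge Cq^2$, and put $\varepsilon=\sqrt{q/d}$. In the proofs of the theorems we take $q=4\rho$.

By Bernstein's inequality, with probability at least $1-e^{-q}$ the Gram matrix of all the $e_v$ and $p_j$ is entrywise within $C\varepsilon$ of the identity. **From now on we fix such embeddings.** In particular, $1\le\|x_t^0\|\le2$, and the vectors $e_v$, $p_j$ and $e_v-e_{v'}$ have norm at most 2.

We write $X\prec\kappa$ if, for each fixed $A\ge1$, we have $\|X\|_{L^{Aq}}\le C_A\kappa$ whenever $d\ge C_Aq^2$. Only boundedly many values of $A$ will be needed. We use three rules.

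- Bounds can be added and multiplied, by the Minkowski and Hölder inequalities.
- A common bound passes to the maximum of at most $e^q$ variables.
- If $X\prec\kappa$, then $\Pr[\|X\|>C\kappa]\le e^{-q}$.

When two prompts $s,s'$ are compared, primes mark quantities computed from $s'$. For an array indexed by $(v,j)$, $\|\cdot\|_\infty$ is the largest absolute entry.

### A.2 Important facts

**Fact A.1** (a consequence of [19]). Let $X_1,\dots,X_m$ be i.i.d. with $\|X_1\|_{L^r}\le\kappa r^\nu$ for all $r\ge2$, where $1\le\nu\le2$. Then for all $r\ge2$,
$$\Big\|\frac1m\sum_i(X_i-\mathbb EX_i)\Big\|_{L^r}\le C\kappa\big(\sqrt{r/m}+r^\nu/m\big).$$

**Fact A.2.** Let $G$ have $d$ rows and i.i.d. $N(0,1/d)$ entries, and split it into blocks $G_1,\dots,G_H$ of $d_h$ rows. The following hold for fixed vectors of matching dimensions.

(a) $Gx\prec\|x\|$. Both $\langle y,Gx\rangle$ and $\langle Gy,Gx\rangle-\langle y,x\rangle$ are $\prec\varepsilon\|x\|\|y\|$.

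(b) Let $\bar a=(\frac1H\sum_h\|a_h\|^2)^{1/2}$ and $\kappa=\min\{\max_h\|a_h\|,\sqrt q\,\bar a\}$. Then
$$[G_1a_1,\dots,G_Ha_H]\prec\kappa,\qquad \sum_h\langle G_hy,G_ha_h\rangle-\frac1H\sum_h\langle y,a_h\rangle\prec\varepsilon\kappa\|y\|.$$

These are Gaussian moment bounds and Bernstein's inequality. For the last expression, Bernstein's inequality bounds the $L^r$ norm by $C\|y\|(\sqrt{r/d}\,\bar a+(r/d)\max_h\|a_h\|)$, and $\max_h\|a_h\|\le\sqrt d\,\bar a$. By conditioning, Fact A.2 also applies to random vectors independent of $G$.

**Fact A.3** (2-smoothness of $\ell_q$; see [20]). Martingale differences $D_k$ in $\ell_q$, with $q\ge2$, satisfy
$$\mathbb E\Big\|\sum_kD_k\Big\|_{\ell_q}^2\le(q-1)\sum_k\mathbb E\|D_k\|_{\ell_q}^2.$$

## B Some basic properties of Transformers at initialization

**Lemma B.1 (Norms).** Fix a prompt and a position $t$.

(a) For each $\ell$, we have $f_t^\ell\prec1$ and $\|x_t^{\ell-1}\|/\|x_t^\ell\|\prec1$. This remains true when all $Q_h^1,K_h^1$ are fixed.

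(b) With probability at least $1-CLe^{-cd/L}$, we have $\|x_t^\ell\|^2\ge c(\ell+1)$ for all $0\le\ell\le2L$.

*Proof.* We drop the index $t$. Head averages have norm at most 1, and $|\sigma(y)|\le2|y|$. So Gaussian norm bounds give $f^\ell\prec1$.

Given $x^{\ell-1}$ and $f^\ell$, the vector $x^\ell$ has law $N(x^{\ell-1},\|f^\ell\|^2I/d)$. Rescale so that $\|x^{\ell-1}\|=1$, and let $\kappa=\|f^\ell\|$. The case $\kappa=0$ is trivial. The ball of radius $r<1/2$ about the origin has volume at most $(2\pi e/d)^{d/2}r^d$. On it, the density is at most $(d/(2\pi\kappa^2))^{d/2}e^{-d/(8\kappa^2)}$. Its probability is therefore at most
$$\big(\sqrt e\,r\,\kappa^{-1}e^{-1/(8\kappa^2)}\big)^d\le(2r)^d.$$
This proves (a).

For (b), outside an event of the stated probability, every $\ell$ satisfies
$$\|O^\ell f^\ell\|^2\ge\tfrac12\|f^\ell\|^2,\qquad|\langle\hat x^{\ell-1},O^\ell f^\ell\rangle|\le\frac{\|f^\ell\|}{4\sqrt L},$$
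and every even $\ell$ satisfies $\|f^\ell\|^2\ge c$. Expanding the square gives
$$\|x^\ell\|^2\ge\Big(1-\frac1{4L}\Big)\|x^{\ell-1}\|^2+\frac14\|f^\ell\|^2 .$$
Now iterate, using $(1-\frac1{4L})^{2L}\ge\frac12$. $\square$

The next lemma says that a random head spreads its attention over all positions and depends stably on its inputs.

**Lemma B.2 (One head).** Apply one random head at position $t$ to fixed unit vectors $y_1,\dots,y_t$, and also to fixed unit vectors $y_1',\dots,y_t'$. Let $\alpha,\alpha'$ be the attention weights and $a,a'$ the head averages. Put $\eta_j=\|y_j-y_j'\|$.

(a) $\|\alpha_j\|_{L^3}\le C/t$ and $\mathbb E\,\alpha_j^{-1}\le Ct$.

(b) Both $\sum_j|\alpha_j-\alpha_j'|$ and $a-a'$ have $L^2$ norm at most $C(\eta_t+\frac1t\sum_j\eta_j)$.

*Proof.* If $\|y\|\le2$, then $d_h\ge64$ gives
$$\mathbb E\exp\big(3\langle Qy_t,Ky\rangle/\sqrt{d_h}\big)=(1-9\|y\|^2/d_h)^{-d_h/2}\le C. \tag{4}$$
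Let $\lambda_j$ be the logits and $\bar\lambda$ their mean. Jensen's inequality gives $\alpha_j\le t^{-1}e^{\lambda_j-\bar\lambda}$. Also $\alpha_j^{-1}=\sum_ie^{\lambda_i-\lambda_j}$. So (a) follows from (4).

For (b), put $\Delta=\lambda'-\lambda$ and $\alpha(r)=\operatorname{softmax}(\lambda+r\Delta)$ for $r\in[0,1]$. By convexity,
$$\alpha_j(r)\le t^{-1}\big(e^{\lambda_j-\bar\lambda}+e^{\lambda'_j-\bar\lambda'}\big),$$
so $\|\alpha_j(r)\|_{L^3}\le C/t$. By bilinearity, $\|\Delta_j\|_{L^6}\le C(\eta_t+\eta_j)$. Differentiating the softmax gives
$$\sum_j|\alpha_j-\alpha_j'|\le2\int_0^1\sum_j\alpha_j(r)|\Delta_j|\,dr.$$
Hölder's inequality proves the first bound. The second follows from $\|a-a'\|\le\sum_j\alpha_j\eta_j+\sum_j|\alpha_j-\alpha'_j|$. $\square$

To follow a changed token through the network, we use the weights
$$\omega_{tk}=\mathbb I[t=k]+\mathbb I[t\ge k]\,k^{-1/4}t^{-3/4}.$$
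Since $\sum_{j\le t}j^{-3/4}\le4t^{1/4}$ and $\sum_{k<T}k^{-1/2}\le2\sqrt T$, they satisfy
$$\frac1t\sum_{j\le t}\omega_{jk}\le5\,\omega_{tk},\qquad\sum_{k<T}\omega_{Tk}^2\le\frac2T . \tag{5}$$

**Lemma B.3 (One token).** Suppose $d\ge CL\log(LT)$, and let $s,s'$ differ only at position $k$. Then the changes in $x_t^\ell$, $f_t^\ell$ and $a_t^{\ell,h}$ have $L^2$ norm at most $L^C\omega_{tk}$, for all $t,\ell,h$.

*Proof.* By causality, nothing changes at positions $t<k$. We show by induction that $\|x_t^\ell-x_t'^\ell\|_{L^2}\le B_\ell\,\omega_{tk}$, where $B_0=2$ and $B_\ell^2=(1+C/\ell)B_{\ell-1}^2$. The case $\ell=0$ is clear.

Let $t\ge k$. We use $\|\hat x-\hat x'\|\le2\|x-x'\|/\|x\|$ on the event of Lemma B.1(b), and the bound 2 off it. This gives
$$\|\hat x_t^{\ell-1}-\hat x_t'^{\ell-1}\|_{L^2}\le\frac{CB_{\ell-1}\omega_{tk}}{\sqrt\ell}+2(CLe^{-cd/L})^{1/2}\le\frac{CB_{\ell-1}\omega_{tk}}{\sqrt\ell},$$
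where the last step uses $\omega_{tk}\ge1/T$ and the assumption on $d$.

The weights of sublayer $\ell$ are independent of its inputs. For odd $\ell$, Lemma B.2(b) and (5) give a bound of the same form for the change in each head average. The mean squared change in $f_t^\ell$ is the average over heads of the mean squared changes in $a_t^{\ell,h}$. For even $\ell$, the same bound for $f_t^\ell$ holds because $\sigma$ is Lipschitz.

Finally, $O^\ell$ is centered and independent of everything before it, so
$$\mathbb E\|x_t^\ell-x_t'^\ell\|^2=\mathbb E\|x_t^{\ell-1}-x_t'^{\ell-1}\|^2+\mathbb E\|f_t^\ell-f_t'^\ell\|^2 .$$
This completes the induction. Since $L\ge2$, we have $B_{2L}\le L^C$. $\square$

## C Invertibility at a single block

### C.1 Invertibility of one MLP

**Lemma C.1.** Fix $(v,j)$ and write $w=w_{vj}$. For a unit vector $y$, let
$$\xi(y)=\big\langle w,m^{-1/2}\sigma(U^2y)\big\rangle-\mu\langle e_v,y\rangle\langle p_j,y\rangle .$$
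Then $w\prec1$. For fixed unit vectors $y,y'$, we have $\xi(y)\prec\varepsilon$ and $\xi(y)-\xi(y')\prec\varepsilon\|y-y'\|$.

*Proof.* Let $g$ be a row of $U^2$, and put $Y=\langle g,e_v\rangle\langle g,p_j\rangle-\langle e_v,p_j\rangle$. Then $\|Y\|_{L^r}\le Cr$. Since $\|w\|^2$ is an average of $m$ independent copies of $Y^2$, Fact A.1 with $\nu=2$ gives $w\prec1$.

Let $G=\langle g,y\rangle$. Decomposing $g$ along $y$ and $y^\perp$ gives
$$\mathbb E[Y\mid G]=(G^2-1)\langle e_v,y\rangle\langle p_j,y\rangle,$$
which proves (2). So $\xi(y)$ is a centered average of $m$ independent copies of $Y\sigma(\langle g,y\rangle)$. This variable has $L^r$ norm at most $Cr^{3/2}$. Its change between $y$ and $y'$ has $L^r$ norm at most $Cr^{3/2}\|y-y'\|$. Apply Fact A.1 with $\nu=3/2$, using $m\ge d\ge Cq^2$. $\square$

### C.2 Invertibility of the first block

For a position $i$, define a signal strength $\gamma_i$ and an array of errors $Z_i$ by
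$$\gamma_i=\frac{\mu}{\|x_i^1\|^2\|x_i^2\|},\qquad\langle O^2w_{vj},\hat x_i^2\rangle=\gamma_i\,\mathbb I[i=j,\ s_i=v]+Z_{i,vj}. \tag{6}$$
For two prompts, let $\phi_i=1$ if $s_i\ne s_i'$. Otherwise let
$$\phi_i=\Big(\frac1H\sum_h\|a_i^{1,h}-a_i'^{1,h}\|^2\Big)^{1/2}.$$

**Lemma C.2.** Fix all $Q_h^1,K_h^1$, so that $\phi_i$ is deterministic. Uniformly in these matrices,
$$\gamma_i^{-1}\prec1,\qquad Z_{i,vj}\prec\varepsilon,\qquad\hat x_i^2-\hat x_i'^2\prec\sqrt q\,\phi_i,\qquad Z_{i,vj}-Z'_{i,vj}\prec\varepsilon\sqrt q\,\phi_i .$$

*Proof.* It suffices to treat $s_i=s_i'$. The first two bounds then follow by taking $s'=s$, and the case $s_i\ne s_i'$ follows by the triangle inequality. We drop the index $i$.

Say that a quantity $X$ has *order $\kappa$* if $X,X'\prec\kappa$ and $X-X'\prec\kappa\sqrt q\,\phi$. Orders add under sums and multiply under products.

By Fact A.2(b), $f^1$ has order 1. The vector $x^0$ is the same for both prompts, so $x^1$ has order 1 by Fact A.2(a). Lemma B.1(a) and the inequality
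$$\big|\|x\|^{-1}-\|x'\|^{-1}\big|\le\frac{\|x-x'\|}{\|x\|\|x'\|}$$
show that $\|x^1\|^{-1}$ and $\hat x^1$ have order 1. Since $\sigma$ is Lipschitz and $U^2$ is independent of $x^1,x'^1$, the vector $f^2$ has order 1. Repeating the argument, $x^2$, $\|x^2\|^{-1}$, $\hat x^2$, $\gamma$ and $\gamma^{-1}$ have order 1.

The embeddings are nearly orthonormal, and $O^1$ is independent of $f^1,f'^1$. So Fact A.2(a) gives
$$\langle e_v,x^1\rangle=\mathbb I[s_i=v]+r_e,\qquad\langle p_j,x^1\rangle=\mathbb I[i=j]+r_p,$$
with $r_e,r_p$ of order $\varepsilon$. Writing $w=w_{vj}$, we have the identity
$$\langle O^2w,x^2\rangle=\langle O^2w,x^1\rangle+\big(\langle O^2w,O^2f^2\rangle-\langle w,f^2\rangle\big)+\xi(\hat x^1)+\mu\langle e_v,\hat x^1\rangle\langle p_j,\hat x^1\rangle .$$
The matrix $O^2$ is independent of $w$, $x^1$ and $f^2$ for both prompts. So the first two terms have order $\varepsilon$ by Fact A.2(a). The third has order $\varepsilon$ by Lemma C.1.

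Divide by $\|x^2\|$. The last term becomes $\gamma(\mathbb I[s_i=v]+r_e)(\mathbb I[i=j]+r_p)$. Comparing with (6) shows that $Z_{i,vj}$ has order $\varepsilon$. $\square$

## D Invertibility of Transformers at initialization

### D.1 Signal and remainder

Suppressing the indices $(v,j)$, write $w^{(1)}=O^2w$, $w^{(2)}=V^3w^{(1)}$ and $u=O^3w^{(2)}$. All three are $\prec1$ by Lemma C.1 and Fact A.2(a). Let $\mathcal G$ be the event that they have norm at most $C$ for all $(v,j)$. This event has probability at least $1-e^{-q}$ and does not depend on the prompt.

Let $\bar\alpha_i=\frac1H\sum_h\alpha_{Ti}^{3,h}$. Define the arrays
$$\begin{aligned}
E_1&=\langle V^3w^{(1)},f_T^3\rangle-\tfrac1H\textstyle\sum_h\langle w^{(1)},a_T^{3,h}\rangle,\\
E_2&=\langle O^3w^{(2)},O^3f_T^3\rangle-\langle w^{(2)},f_T^3\rangle,\\
E_3&=\langle O^3w^{(2)},x_T^2\rangle,\\
E_\ell&=\langle u,O^\ell f_T^\ell\rangle\qquad(4\le\ell\le2L).
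\end{aligned}$$
In each line, the displayed matrix is independent of the vectors on which it acts or against which it is paired. For $E_1$, these vectors are $w^{(1)}$ and the $a_T^{3,h}$. Thus Fact A.2(b) applies to $E_1$, and Fact A.2(a) applies to the others.

Since $z=x_T^2+\sum_{\ell\ge3}O^\ell f_T^\ell$, we have
$$\langle u,z\rangle=\sum_{\ell=1}^{2L}E_\ell+\sum_i\bar\alpha_i\langle w^{(1)},\hat x_i^2\rangle.$$
By (6), equation (3) therefore holds exactly, with
$$\beta_j=\bar\alpha_j\gamma_j,\qquad R=\sum_{\ell=1}^{2L}E_\ell+\sum_{i=1}^T\bar\alpha_iZ_i . \tag{7}$$

**Lemma D.1.** For each fixed prompt, $\|R\|_\infty\prec L\varepsilon$. There is a constant $c_0>0$ such that, if $H\ge16q$, then $\min_j\beta_j\ge2c_0/T$ with probability at least $1-2e^{-q}$.

*Proof.* Fact A.2 and Lemma B.1(a) give $\|E_\ell\|_\infty\prec\varepsilon$. The $\bar\alpha_i$ are nonnegative and sum to 1. So the second sum in (7) is bounded by $\max_i\|Z_i\|_\infty$, which is $\prec\varepsilon$ by Lemma C.2.

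For the signal, condition on the first two sublayers. By Lemma B.2(a) and Markov's inequality, each head has $\alpha^{3,h}_{Tj}\ge c/T$ with probability at least $1/2$. The heads are conditionally independent. By Hoeffding's inequality, $\bar\alpha_j\ge c/(4T)$ for all $j$, except with probability $Te^{-H/8}\le e^{-q}$. By Lemma C.2, $\min_j\gamma_j\ge c$ except with probability $e^{-q}$. $\square$

**Lemma D.2.** Suppose $d\ge CL\log(LT)$, and let $s,s'$ differ only at a position $k<T$. Then
$$\big\|\mathbb I_{\mathcal G}\,\|R-R'\|_\infty\big\|_{L^2}\le L^C\varepsilon\sqrt q\;\omega_{Tk}.$$

*Proof.* We treat the two sums in (7) separately.

*The terms $E_\ell$.* Each $E_\ell$ is linear in its prompt-dependent argument. This is the family $(a_T^{3,h})_h$ for $E_1$, and $f_T^3$, $x_T^2$ or $f_T^\ell$ for the others. Condition on this argument for both prompts. Condition also on the decoding vectors in that line: $w^{(1)}$ for $E_1$, $w^{(2)}$ for $E_2$ and $E_3$, and $u$ otherwise. Bound $\mathbb I_{\mathcal G}$ by the indicator that these decoding vectors have norm at most $C$.

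The remaining matrix is still Gaussian. By Fact A.2, the conditional $L^2$ norm of $\mathbb I_{\mathcal G}\|E_\ell-E'_\ell\|_\infty$ is at most $C\varepsilon\sqrt q$ times the norm of the change in the argument. For $E_1$, this norm is the root mean square over heads. Lemma B.3 then gives the required bound for each $\ell$, and the sum over $\ell$ costs a factor $2L$.

*The terms $Z_i$.* Put $M=\max_i\|Z_i'\|_\infty$ and $\eta_i=\|\hat x_i^2-\hat x_i'^2\|$. Then
$$\Big\|\sum_i\bar\alpha_iZ_i-\sum_i\bar\alpha_i'Z_i'\Big\|_\infty\le\sum_i\bar\alpha_i\|Z_i-Z_i'\|_\infty+M\sum_i|\bar\alpha_i-\bar\alpha_i'| .$$
We take the $L^2$ norm in three stages. First integrate over the matrices $Q^3_h,K^3_h$. By Lemma B.2, the result is at most
$$\frac CT\sum_i\|Z_i-Z_i'\|_\infty+CM\Big(\eta_T+\frac1T\sum_i\eta_i\Big).$$
Next integrate over everything except the $Q^1_h,K^1_h$. By Lemma C.2, we obtain at most
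$$C\varepsilon\sqrt q\,\Big(\phi_T+\frac1T\sum_i\phi_i\Big).$$
Finally, $\|\phi_i\|_{L^2}\le L^C\omega_{ik}$. This follows from Lemma B.3 for $i\ne k$, and from $\phi_k=1$ for $i=k$. The first inequality in (5) completes the proof. $\square$

### D.2 Proof of Theorem 3.3

Take $q=4\rho$. The hypotheses imply the conditions on $q$ in Section A.1 and Lemma D.1. Take a union bound over the embeddings, the event $\mathcal G$ and the prompts. Except with probability $5|\mathcal S|e^{-q}\le\delta$, the event $\mathcal G$ holds and every $s\in\mathcal S$ satisfies
$$\min_j\beta_j(s)\ge2\theta,\qquad\|R(s)\|_\infty\le CL\sqrt{q/d}\le\theta/4 .$$
On $\mathcal G$, replacing $z(s)$ by $\tilde z$ changes each score by at most $\theta/4$, provided $c$ is small enough. By (3), the correct token at each position has score at least $3\theta/2$. Every other token has score at most $\theta/2$. $\square$

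### D.3 Proof of Theorem 3.4

Again take $q=4\rho$. The hypotheses imply those of Lemmas D.1 and D.2.

Let $F(s)=\mathbb I_{\mathcal G}R(s)$. For an array $X$ that depends on the weights, define the norm
$$\|X\|_*=\big(\mathbb E_{\rm weights}\|X\|_{\ell_q}^2\big)^{1/2}.$$
Our arrays have $nT\le e^q$ entries, so $\|X\|_\infty\le\|X\|_{\ell_q}\le e\|X\|_\infty$. Apply Lemma D.2 to one token at a time. Any two prompts with the same last token then satisfy
$$\|F(s)-F(s')\|_*\le\sum_{i<T}\kappa_i\,\mathbb I[s_i\ne s_i'],\qquad\kappa_i=L^C\varepsilon\sqrt q\,\omega_{Ti}. \tag{8}$$
Set $\kappa_T=0$. By (5), $\|\kappa\|^2\le L^Cq^2/(Td)$.

For fixed weights, consider the Doob differences
$$D_k=\mathbb E_s[F\mid s_1,\dots,s_k]-\mathbb E_s[F\mid s_1,\dots,s_{k-1}].$$
For a fixed prefix, $D_k$ is an average of terms $\mathbb E[F(X)-F(Y)]$, where $(X,Y)$ is a coupling from Definition 3.2. These couplings do not depend on the weights. So (8) and the triangle inequality give $\|D_k\|_*\le(\Gamma\kappa)_k$ for every prefix.

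Apply Fact A.3 for fixed weights, and then average over the weights:
$$\mathbb E\|F(s)-\mathbb E_sF\|_\infty^2\le q\,\|\Gamma\kappa\|^2\le\frac{L^C\tau^2q^3}{Td}.$$
The same bound holds for $b$. Since $\theta=c_0/T$, Markov's inequality gives
$$\Pr\big[\|F(s)-F(b)\|_\infty>\theta/4\big]\le\frac{L^C\tau^2q^3T}{d}\le\frac\delta2 .$$

The embeddings, the event $\mathcal G$ and the bound $\min_j\beta_j(s)\ge2\theta$ fail with total probability at most $4e^{-q}\le\delta/2$. Outside all these failures, (3) shows that for every $j$ and every $v\ne b_j$,
$$\big|\langle u_{vj},\tilde z-z(b)\rangle-\beta_j(s)\,\mathbb I[s_j=v]\big|\le\theta/2 .$$
If $s_j\ne b_j$, then $s_j$ is the only such token with score above $\theta$. If $s_j=b_j$, there is no such token and the decoder outputs $b_j$. In both cases the output at position $j$ is $s_j$. $\square$
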